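# Continuity of the iterative proportional fitting procedure, uniformly in the number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative proportional fitting procedure (IPF procedure) rescales a nonnegative $k\times\ell$ matrix alternately to given row and column marginals, here normalized to total one. We bound the $L^1$-effect of relative errors in these data on all iterates at once. For positive matrices with odds ratios at most $\kappa$, the iterates are Lipschitz continuous in the matrix with a constant $O(1+\log\kappa)$, independent of the step, the size and the marginals. In the marginals they are Lipschitz continuous with a constant $O(\min\{k,\ell\}(1+\log\kappa))$. The growth in $\kappa$ is optimal up to a factor $\log\log\kappa$ in the first case and optimal in the second. For nonnegative matrices with a fixed zero pattern, whether or not the procedure converges, the whole IPF sequence has the local modulus of continuity $\epsilon\log(1/\epsilon)$. A $4\times4$ example with varying marginals attains this modulus. The results answer the questions of Gietl and Reffel. For Lipschitz costs on compact spaces, they also give time-uniform stability of Sinkhorn's algorithm under $W_\infty$-perturbations, with a constant quadratic in the inverse regularization parameter.

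**Keywords** Iterative proportional fitting · Sinkhorn algorithm · Dependence on input matrix and marginals · Uniform stability · I-divergence

**Mathematics Subject Classification** 68W40 · 62H17 · 62B10 · 49Q22

## 1 Introduction

The data entering the IPF procedure are usually measured, rounded or discretized. The procedure is stopped after finitely many steps, and for matrices with zeros it may not converge at all. One therefore wants to know how far an error in the data can move an iterate, regardless of when the procedure is stopped.

Most earlier work concerns the limit. Sinkhorn [18] proves its continuity in the matrix in the doubly stochastic case. Gietl and Reffel [12] treat general marginals, and allow these to vary when the limit is a direct biproportional fit. They leave open the boundary case and the nonconvergent case. Quantitative bounds for the limit are given by Eckstein and Nutz [8] and by Duan, Lyu and Powell [6]. Malavolta et al. [15] show that exponentially small absolute errors in the matrix can change the limit substantially. We work with relative errors.

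Less is known about the iterates. Relative errors accumulate at most linearly in the number of steps. For positive matrices, contraction in Hilbert's metric (Franklin and Lorenz [9]) stops the accumulation, but only at a power of the largest odds ratio $\kappa$. This contraction underlies the time-uniform stability theorem of Deligiannidis, De Bortoli and Doucet [5], and the convergence of derivatives proved by Pauwels and Vaiter [16]. In entropic optimal transport, a power of $\kappa$ is exponential in the inverse regularization parameter.

We replace this power by a logarithm. Let $\delta$ and $\eta$ be the relative errors of the matrix and of the normalized marginals. For positive matrices we prove
$$\sup_{t\ge1}\|A(t)-A'(t)\|_1\le C(1+\log\kappa)\,(\delta+\min\{k,\ell\}\,\eta)$$
with an absolute constant $C$. The proof uses no strict contraction. It therefore also applies to matrices with a common zero pattern, including the nonconvergent case, where it yields a local bound of order $\epsilon\log(1/\epsilon)$ with $\epsilon=\delta+\eta$.

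The derivative of an iterate is an expectation along a time-inhomogeneous Markov chain. The main idea is to shift every second transition of this chain by one round. The shifted chain has known marginals and admits energy estimates. Its I-divergence relative to the original chain is bounded by the decrease of the marginal error.

Section 2 collects the required facts on I-divergence. Sections 3 and 4 bound the derivatives with respect to the matrix and the marginals. Section 5 contains the main theorem and its applications, and Section 6 gives lower bounds. Section 7 lists open questions.

Rows are indexed by $i$ and columns by $j$, and we put $m:=\min\{k,\ell\}$. A subscript $+$ stands for a sum over that index. We write $X\ll Y$ if $X$ vanishes wherever $Y$ does, and $X\approx Y$ if both have the same zeros. Norms, products and quotients of arrays are taken entrywise. The oscillation of a vector is $\operatorname{osc}v:=\max v-\min v$. The letter $C$ denotes absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute as well.

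## 2 I-divergence along the IPF sequence

A *fitting problem* $(A,c,r)$ consists of a nonnegative $k\times\ell$ matrix $A$ without zero rows or columns, positive column marginals $c$ and positive row marginals $r$. The *IPF sequence* starts at $A(0):=A$. Odd steps rescale each row to the sum $r_i$, and even steps rescale each column to the sum $c_j$. Every iterate is thus a *scaling* of $A$, that is, a matrix $((a_{ij}e^{u_i-v_j}))$. If $(A(t))$ converges, we speak of a *limit fitting problem*, as in [12].

Multiplying $r$ or $c$ by a constant only multiplies the odd or the even iterates by that constant. Unless stated otherwise, the marginals are therefore *normalized*, $r_+=c_+=1$.

For probability vectors, the I-divergence is $\mathrm I(q\,|\,p):=\sum q\log(q/p)$. We use Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm I(q\,|\,p)$ and the following standard bounds.

**Lemma 2.1** (Change of measure and acyclic flows).

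*(i) For probability vectors $p,q$ with $q\ll p$ and every function $F$,*
$$\sum|p-q|\,|F|\le2\Big(\mathrm I(q\,|\,p)\sum qF^2\Big)^{1/2}+\mathrm I(q\,|\,p)\,\|F\|_\infty .$$

*(ii) Let $Z$ be a real $k\times\ell$ matrix. Suppose there are vectors $u,v$ such that $z_{ij}(u_i-v_j)>0$ whenever $z_{ij}\ne0$. Then*
$$\|Z\|_1\le m\Big(\sum_i|z_{i+}|+\sum_j|z_{+j}|\Big).$$
*In particular, this inequality holds for the difference of two scalings of the same matrix, and for limits of such differences.*

*Proof.* (i) We have $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ and $\sum(\sqrt p-\sqrt q)^2\le\mathrm I(q\,|\,p)$. The Cauchy–Schwarz inequality gives the claim.

(ii) Regard $z_{ij}$ as a signed flow from row $i$ to column $j$. The potential $(u,v)$ strictly decreases along the flow, so the flow is acyclic. It decomposes into paths from sources to sinks, of total weight $\frac12(\sum_i|z_{i+}|+\sum_j|z_{+j}|)$. Each path has at most $2m$ edges. □

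Let $R^n:=A(2n+1)$ for $n\ge0$. This probability matrix has row sums $r$, and we denote its column sums by $b^n$. Its conditional distributions are
$$P_n(j\,|\,i):=R^n_{ij}/r_i,\qquad Q_n(i\,|\,j):=R^n_{ij}/b^n_j .$$
For a function $F$ of $(i,j)$, let $E_nF$ be its expectation under $R^n$. Let $P_nF$ and $Q_nF$ be its conditional expectations given the row and given the column. We put
$$d_n:=\mathrm I(b^n\,|\,c),\qquad \Delta_n:=d_n-d_{n+1},\qquad g_n:=\sum_jb^{n+1}_j\,\mathrm I\big(Q_{n+1}(\cdot|j)\,\big|\,Q_n(\cdot|j)\big).$$

**Lemma 2.2** (Decrease of the marginal error). *For all $n\ge0$ we have $\Delta_n=\mathrm I(R^n\,|\,R^{n+1})+g_n$.*

*Proof.* Let $\bar r^n$ be the row sums of $A(2n+2)$. On the support of $A$,
$$\log\frac{R^n_{ij}}{R^{n+1}_{ij}}=\log\frac{b^n_j}{c_j}-\log\frac{r_i}{\bar r^n_i}.\tag{2.1}$$
Hence $\mathrm I(R^n\,|\,R^{n+1})=d_n-\mathrm I(r\,|\,\bar r^n)$. The matrix $A(2n+2)$ has column sums $c$ and conditional distributions $Q_n$. The chain rule thus yields
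$$\mathrm I(r\,|\,\bar r^n)=\mathrm I\big(R^{n+1}\,|\,A(2n+2)\big)=d_{n+1}+g_n.\tag{2.2}$$
Combining the two identities proves the claim. □

For every fitting problem, both the odd and the even iterates converge (Gietl and Reffel [11, Theorem 5.3]; see also [1, 2, 3]). Denote the limits of $R^n,b^n,\bar r^n,d_n$ by $R^*,b^*,\bar r^*,d_\infty$. The vectors $b^*$ and $\bar r^*$ are positive, because $b_j^{n+1}\ge c_j\min r$ and $\bar r_i^n\ge r_i\min c$.

Put $\beta_j:=\log(b_j^*/c_j)$ and $\alpha_i:=\log(r_i/\bar r_i^*)$. The entries of $R^n$ are bounded, so (2.1) forces $\beta_j\ge\alpha_i$ on the support of $A$, with equality on the support of $R^*$. Let $X\ll A$ be a nonnegative matrix with row sums $r$ and column sums $b$. Then
$$\sum_j(b_j-b_j^*)\beta_j=\sum_{i,j}(x_{ij}-R^*_{ij})(\beta_j-\alpha_i)\ge0,$$
which is equivalent to
$$\mathrm I(b\,|\,c)\ge\mathrm I(b\,|\,b^*)+d_\infty.\tag{2.3}$$
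Taking $X=R^n$ and applying Pinsker's inequality and Lemma 2.1 (ii), we obtain
$$\|R^n-R^*\|_1\le m\sqrt{2(d_n-d_\infty)}.\tag{2.4}$$

**Lemma 2.3** (Rates). *For $n\ge3$ the following two statements hold.*

*(i) If $A$ is positive and all odds ratios $a_{ij}a_{i'j'}/(a_{ij'}a_{i'j})$ are at most $\kappa$, then $n\sqrt{d_n-d_\infty}\le C\log\kappa$.*

*(ii) If all ratios of positive entries of $A$ are at most $\chi$, then $n\sqrt{d_n-d_\infty}\le C(k+\ell)\log(2nk\ell\chi)$.*

Rates of type (i) are due to Dvurechensky, Gasnikov and Kroshnin [7] and to Ghosal and Nutz [10]. For limit fitting problems, a rate of type (ii) is due to Wang [19]. We include a proof that also covers the nonconvergent case. It combines the recursion of [7] with an inequality of Csiszár–Tusnády type [4] and with approximate scalings of bounded range, as studied in [13].

*Proof.* **I.** Let $X=((a_{ij}e^{u_i-v_j}))$ have row sums $r$. Put $\omega:=\operatorname{osc}v$ and $\zeta:=\mathrm I(R^*\,|\,X)$. We show that
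$$d_n-d_\infty\le2\zeta/n+3\omega^2/n^2\qquad(n\ge2).\tag{2.5}$$
By (2.1) and (2.2), the numbers $D_s:=\mathrm I(R^*\,|\,R^s)$ satisfy
$$D_s-D_{s+1}\ge d_{s+1}-d_\infty+\mathrm I(b^*\,|\,b^s).\tag{2.6}$$
The same computation applies to the odd iterates $X^s$ of the input $X$, with $R^*$ unchanged. Together with (2.3) it shows that $\mathrm I(R^*\,|\,X^s)$ is nonincreasing, hence at most $\zeta$.

If a matrix and its scaling by $(u,v)$ have equal row sums, then each $u_i$ lies between $\min v$ and $\max v$. The analogous statement holds for columns. By induction, $X^s$ is a scaling of $R^s$ whose column exponents have oscillation at most $\omega$. Since $\sum R^s\log(X^s/R^s)\le0$, we get
$$D_s\le\zeta+\sum(R^*-R^s)\log(X^s/R^s)\le\zeta+\tfrac\omega2\|b^s-b^*\|_1 .$$
As long as $D_s>\zeta$, Pinsker's inequality and (2.6) give $(D_s-\zeta)^2\le\frac{\omega^2}2(D_s-D_{s+1})$. Passing to reciprocals yields $D_a\le\zeta+\omega^2/(2a)$ for all $a\ge1$. Summing (2.6) gives $(n-a)(d_n-d_\infty)\le D_a$. The choice $a=\lfloor n/2\rfloor$ proves (2.5).

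**II.** If $A$ is positive, then $R^*$ is a scaling of $A$ with marginals $r$ and $c$ (Sinkhorn [17]). Write $R^*_{ij}=a_{ij}(2)e^{u_i-v_j}$. Comparing column sums gives
$$e^{v_j}=\sum_ia_{ij}(2)e^{u_i}\Big/\sum_ia_{ij}(2).$$
Scaling preserves odds ratios, so $\operatorname{osc}v\le\log\kappa$. Applying (2.5) to the input $A(2)$ with $X=R^*$ proves (i).

**III.** For (ii), we may assume that the positive entries of $A$ lie in $[1,\chi]$. Choose $T$ with $\mathrm I(R^*\,|\,R^T)\le1/(2n)$, and write $R^T_{ij}=a_{ij}e^{u_i-v_j}$. Then $u_i\le v_j$ on the support of $A$.

Arrange the $k+\ell$ numbers $u_i,v_j$ in increasing order, and shorten every gap exceeding $G:=\log(2nk\ell\chi)$ to length $G$. The new numbers define a scaling $Y\ge R^T$ with $\omega\le(k+\ell)G$. Each changed entry is at most $\chi e^{-G}$, whence $y_{++}\le1+1/(2n)$. Let $X$ be the row fit of $Y$. Jensen's inequality gives
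$$\mathrm I(R^*\,|\,X)\le\mathrm I(R^*\,|\,R^T)+\sum_ir_i\log(y_{i+}/r_i)\le\frac1{2n}+\log y_{++}\le\frac1n .$$
Now (2.5) proves (ii). □

## 3 Fitting problems with varying input matrix

Let a fitting problem depend smoothly on a real parameter, with fixed zero pattern and normalized marginals. A dot denotes the derivative. Put
$$h:=\dot A/A,\qquad\rho:=\dot r/r,\qquad\gamma:=\dot c/c,$$
where $h:=0$ outside the support of $A$. We have $R^s_{ij}=a_{ij}\exp(u_i^s-v_j^s)$, where $v^0=0$ and
$$e^{u_i^s}=r_i\Big/\sum_ja_{ij}e^{-v_j^s},\qquad e^{v_j^{s+1}}=\sum_ia_{ij}e^{u_i^s}\Big/c_j .$$
Differentiation gives
$$\dot u^s=P_s(\dot v^s-h)+\rho,\qquad\dot v^{s+1}=Q_s(\dot u^s+h)-\gamma,\qquad\dot R^s=R^s(h+\dot u^s-\dot v^s).\tag{3.1}$$
In particular, $\dot R^s$ is linear in $(h,\rho,\gamma)$. We compare (3.1) with the *shifted recursion*
$$x^s=P_s(y^s-h)+\rho,\qquad y^{s+1}=Q_{s+1}(x^s+h)-\gamma.\tag{3.2}$$
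Here the passage from $x^{s-1}$ to $x^s$ involves only the matrix $R^s$, whose row sums do not depend on $s$.

Throughout this section and the next, we fix $n\ge0$ and a number $M\ge1$ such that
$$d_s-d_n\le M^2/s^2\qquad(3\le s\le n).\tag{3.3}$$

Consider random paths $j_n,i_{n-1},j_{n-1},\dots,i_0,j_0$, generated in this order under two laws $\mathbb P$ and $\tilde{\mathbb P}$. Under both laws, $j_n$ has distribution $b^n$ and $j_s$ is drawn from $P_s(\cdot|i_s)$. The row $i_s$ is drawn from $Q_s(\cdot|j_{s+1})$ under $\mathbb P$, and from $Q_{s+1}(\cdot|j_{s+1})$ under $\tilde{\mathbb P}$.

**Lemma 3.1** (Comparison of the two recursions). *For $0\le a<n$ the following three statements hold.*

*(i) Under $\tilde{\mathbb P}$, the pair $(i_s,j_{s+1})$ has distribution $R^{s+1}$ and the pair $(i_s,j_s)$ has distribution $R^s$.*

*(ii) The laws $\tilde{\mathbb P}_a$ and $\mathbb P_a$ of the path from $j_n$ to $j_a$ satisfy $\mathrm I(\tilde{\mathbb P}_a\,|\,\mathbb P_a)\le d_a-d_n$.*

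*(iii) Let (3.2) be started at $y^a:=\dot v^a$, and let $\phi$ be the sign of $(\dot v^n-y^n)(j_n)$. Then $E_n|\dot v^n-y^n|=\mathbb E[\phi\Phi]-\tilde{\mathbb E}[\phi\Phi]$, where*
$$\Phi:=\dot v^a(j_a)+\sum_{s=a}^{n-1}\big(h(i_s,j_{s+1})-h(i_s,j_s)+\rho(i_s)-\gamma(j_{s+1})\big).$$

*Proof.* Statement (i) follows by downward induction, since all $R^s$ have row sums $r$. By (i) and the chain rule, the divergence in (ii) equals $\sum_{s=a}^{n-1}g_s$, and Lemma 2.2 applies. Iterating (3.1) and (3.2) gives $\dot v^n(j_n)=\mathbb E[\Phi\,|\,j_n]$ and $y^n(j_n)=\tilde{\mathbb E}[\Phi\,|\,j_n]$. This proves (iii). □

**Theorem 3.2** (Derivative with respect to the input matrix). *Assume (3.3), and let $\rho$ and $\gamma$ vanish. Then $\|\dot R^n\|_1\le CM\|h\|_\infty$.*

*Proof.* Assume $\|h\|_\infty\le1$ and start (3.2) at $y^0=0$. The vectors $\dot u^s,\dot v^s,x^s,y^s$ are bounded by $2s+1$ in absolute value. This settles the case $n\le8M$, so let $n>8M$. Steps I and II treat the shifted recursion, and step III returns to the original one.

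**I.** Define $w^s:=x^{s-1}+h-y^s$ for $s\ge1$ and $\hat w^s:=x^s+h-y^s$ for $s\ge0$. By (3.2), for $s\ge1$,
$$Q_sw^s=0,\qquad\hat w^s=w^s-P_sw^s,\qquad w^{s+1}=\hat w^s-Q_{s+1}\hat w^s.\tag{3.4}$$
Put $e_s:=E_s(w^s)^2$. For fixed $s\ge1$, abbreviate $w:=w^s$ and $z:=y^s-h$. Then $x^{s-1}=z+w$ and $x^s=P_sz$. Under $E_s$, the function $w$ is orthogonal to every function of the column. Hence
$$E_s(x^{s-1})^2=E_sz^2-2E_s(hw)+e_s\ge E_sz^2+\tfrac12e_s-2 .$$
Moreover, $E_sz^2\ge E_s(x^s)^2=E_{s+1}(x^s)^2$, because $x^s$ depends on the row only. These inequalities telescope, and we obtain
$$E_s(y^s-h)^2\le2s+1,\qquad e_1+\dots+e_s\le4s+2.\tag{3.5}$$

For the fourth moments we use the elementary inequalities
$$(z+w)^4\ge z^4+4z^3w+z^2w^2+\tfrac15w^4,$$
$$4\,|z^3-(z+h)^3|\,|w|\le(18z^2+10)|w|\le z^2w^2+81z^2+\tfrac1{10}w^4+22 .$$
Since $z+h=y^s$ depends on the column only, $E_s((z+h)^3w)=0$. It follows that
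$$E_s(x^{s-1})^4\ge E_s(x^s)^4+\tfrac1{10}E_sw^4-81(2s+1)-22 .$$
This telescopes too. With (3.4) we get
$$\sum_{s=1}^nE_s(\hat w^s)^4\le16\sum_{s=1}^nE_s(w^s)^4\le Cn^2.\tag{3.6}$$

**II.** By (3.4), $e_{s+1}\le E_{s+1}(\hat w^s)^2$ and $E_s(\hat w^s)^2\le e_s$. Lemmas 2.1 (i) and 2.2 therefore give, for $1\le s<n$,
$$e_{s+1}\le e_s+2\big(\Delta_sE_s(\hat w^s)^4\big)^{1/2}+Cn^2\Delta_s .$$
By (3.5), some integer $a\in[n/2,n]$ has $e_a\le C$. By (3.3), $\sum_{s=a}^{n-1}\Delta_s\le4M^2/n^2$. Summation, the Cauchy–Schwarz inequality and (3.6) yield $e_n\le C(1+M+M^2)$. Thus
$$E_n|\hat w^n|\le\sqrt{e_n}\le CM.\tag{3.7}$$

**III.** For $0\le a<a'\le n$ put $\Phi_{a,a'}:=\sum_{s=a}^{a'-1}(h(i_s,j_{s+1})-h(i_s,j_s))$. Then
$$\Phi_{a,a'}=y^{a'}(j_{a'})-y^a(j_a)+\sum_{s=a}^{a'-1}\big(w^{s+1}(i_s,j_{s+1})-\hat w^s(i_s,j_s)\big).$$
Under $\tilde{\mathbb P}$, the terms $w^{s+1}$ and $\hat w^s$ are martingale differences in the order in which the path is generated. Lemma 3.1 (i) and (3.5) imply $\tilde{\mathbb E}\Phi_{a,a'}^2\le Ca'$. We also have $|\Phi_{a,a'}|\le2(a'-a)$.

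Let $3\le a<a'\le\min\{2a,n\}$. We apply Lemma 2.1 (i) to $\mathbb P_a$ and $\tilde{\mathbb P}_a$, using Lemma 3.1 (ii) and (3.3). With $\phi$ as in Lemma 3.1 (iii), this gives
$$\big|\mathbb E[\phi\Phi_{a,a'}]-\tilde{\mathbb E}[\phi\Phi_{a,a'}]\big|\le CM/\sqrt a+2M^2/a .$$
Split $\Phi_{0,n}$ at the points $a_0,2a_0,4a_0,\dots$, where $a_0:=\lceil3M\rceil$. The first block is bounded by $2a_0$. Lemma 3.1 (iii) now yields
$$E_n|\dot v^n-y^n|\le4a_0+\sum_{p\ge0}\Big(\frac{CM}{\sqrt{2^pa_0}}+\frac{2M^2}{2^pa_0}\Big)\le CM.\tag{3.8}$$
Finally,
$$h+\dot u^n-\dot v^n=\hat w^n+P_n(\dot v^n-y^n)-(\dot v^n-y^n).$$
The claim follows from (3.1), (3.7) and (3.8). □

*Remark 3.3.* The bound $\tilde{\mathbb E}\Phi_{a,a'}^2\le Ca'$ expresses the cancellation of antisymmetric sums along reversible chains. This cancellation is familiar from the forward–backward martingale decomposition of Lyons and Zheng [14]. ◇

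## 4 Fitting problems with varying marginals

An error in the marginals acts in the same direction in every round, so the cancellation of Section 3 is not available. We estimate the increments of the shifted recursion instead.

**Theorem 4.1** (Derivative with respect to the marginals). *Assume (3.3), and let $h=0$ and $\|\rho\|_\infty,\|\gamma\|_\infty\le1$. Then*
$$\|\dot b^n\|_1\le CM\qquad\text{and}\qquad\|\dot R^n\|_1\le CmM .$$

*Proof.* Put $a:=\lceil n/2\rceil$ and start (3.2) at $y^a:=\dot v^a$. Up to time $n$, the vectors $\dot u^s,\dot v^s,x^s,y^s$ are bounded by $2n+1$. We may again assume $n>8M$. Then $\sum_{s=a}^{n-1}\Delta_s\le4M^2/n^2$.

For $a<s\le n$ define
$$w^s:=x^{s-1}-Q_sx^{s-1},\qquad e_s:=E_s(w^s)^2,\qquad f^s:=\rho-P_s\gamma,\qquad\tau^s:=x^s-x^{s-1}.$$
Then $\|f^s\|_\infty\le2$, and (3.2) reads
$$x^s=P_sQ_sx^{s-1}+f^s,\qquad\tau^s=f^s-P_sw^s.\tag{4.1}$$
For a function $x$ of the row, write $\|x\|_r:=\sum_ir_i|x_i|$. Steps I and II find one small increment, step III propagates the bound to time $n$, and step IV concludes.

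**I.** By (4.1),
$$E_s(x^s)^2\le E_s(Q_sx^{s-1})^2+Cn=E_s(x^{s-1})^2-e_s+Cn .$$
Summation gives
$$\sum_{a<s\le n}e_s\le Cn^2.\tag{4.2}$$

**II.** Put $F^s:=x^s-Q_sx^{s-1}=(w^s-P_sw^s)+f^s$. The last two summands are orthogonal under $E_s$, so
$$E_s(F^s)^2\le e_s-E_s(P_sw^s)^2+4 .$$
Furthermore, $w^{s+1}=F^s-Q_{s+1}F^s$ and $\|F^s\|_\infty\le Cn$. Lemmas 2.1 (i) and 2.2 give
$$e_{s+1}\le E_{s+1}(F^s)^2\le e_s-E_s(P_sw^s)^2+4+Cn\sqrt{\Delta_s(e_s+4)}+Cn^2\Delta_s .$$
By (4.2), some integer $a'\in(a,3n/4]$ has $e_{a'}\le Cn$. We sum from $a'$ to $n-1$ and use the Cauchy–Schwarz inequality and (4.2). This yields
$$\sum_{s=a'}^{n-1}E_s(P_sw^s)^2\le C(n+Mn+M^2)\le CMn .$$
By (4.1), some $p\in[a',n-1]$ therefore satisfies $\|\tau^p\|_r\le C\sqrt M$.

**III.** Subtracting consecutive instances of (4.1), we get
$$\tau^{s+1}=P_{s+1}Q_{s+1}\tau^s+(P_s-P_{s+1})w^s+P_{s+1}Q_{s+1}w^s+(P_s-P_{s+1})\gamma .$$
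The operator $P_{s+1}Q_{s+1}$ does not increase $\|\cdot\|_r$. The second and third terms each have norm at most $\sum|R^{s+1}-R^s|\,|w^s|$. For the third term, this holds because the columns of $R^sw^s$ sum to zero. The last term has norm at most $\|R^{s+1}-R^s\|_1$. By Lemmas 2.1 (i) and 2.2,
$$\|\tau^{s+1}\|_r\le\|\tau^s\|_r+C\sqrt{\Delta_s(e_s+1)}+Cn\Delta_s .$$
Summing from $p$ to $n-1$ and using (4.2), we obtain
$$\|\tau^n\|_r\le C(\sqrt M+M+M^2/n)\le CM .$$

**IV.** The function $\Phi$ of Lemma 3.1 (iii) is bounded by $2n$. Lemma 3.1 and Pinsker's inequality give
$$E_n|\dot v^n-y^n|\le2n\sqrt{2(d_a-d_n)}\le CM .$$
By (3.1) and (3.2),
$$\dot b^n/b^n=Q_n\dot u^n-\dot v^n=Q_n\tau^n+\gamma+Q_nP_n(\dot v^n-y^n)-(\dot v^n-y^n).$$
Hence $\|\dot b^n\|_1\le CM$. The matrix $\dot R^n=R^n(\dot u^n-\dot v^n)$ satisfies the hypothesis of Lemma 2.1 (ii). Its row sums are $\dot r$, with $\|\dot r\|_1\le1$, and its column sums are $\dot b^n$. The second claim follows. □

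## 5 Uniform continuity of the IPF sequence

For nonnegative arrays $X\approx Y$, the *relative error* $\operatorname{err}(X,Y)$ is the largest value of $|\log(X/Y)|$ on their common support. We can now state the main result.

**Theorem 5.1** (Continuity uniformly in the number of steps). *Let $(A,c,r)$ and $(A',c',r')$ be fitting problems with normalized marginals and $A\approx A'$. Put*
$$\delta:=\operatorname{err}(A,A'),\qquad\eta:=\max\{\operatorname{err}(r,r'),\operatorname{err}(c,c')\}.$$
*Then the following two statements hold with an absolute constant $C$.*

*(i) If $A$ and $A'$ are positive with odds ratios at most $\kappa$, then*
$$\sup_{t\ge1}\|A(t)-A'(t)\|_1\le C(1+\log\kappa)\,(\delta+\min\{k,\ell\}\,\eta).$$

*(ii) Let $\chi\ge2$. Suppose that all marginals are at least $1/\chi$, and that within each of $A$ and $A'$ all ratios of positive entries are at most $\chi$. Then every $\epsilon>0$ with $\epsilon\ge\delta+\eta$ satisfies*
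$$\sup_{t\ge1}\|A(t)-A'(t)\|_1\le Ck\ell\,\epsilon\log(\chi+1/\epsilon).$$
*Neither IPF sequence is required to converge.*

*Proof.* For $\theta\in[0,1]$ consider the matrix $A^{1-\theta}(A')^\theta$, with normalized marginals proportional to $r^{1-\theta}(r')^\theta$ and $c^{1-\theta}(c')^\theta$. Along this path, $\|h\|_\infty\le\delta$ and $\|\rho\|_\infty,\|\gamma\|_\infty\le2\eta$. The bounds on odds ratios and on ratios of entries persist. So does the lower bound on the marginals, since the normalizing sums are at most one by Hölder's inequality.

If (3.3) holds along the whole path, Theorems 3.2 and 4.1 and integration over $\theta$ give
$$\|A(2n+1)-A'(2n+1)\|_1\le CM(\delta+m\eta).\tag{5.1}$$
In case (i), Lemma 2.3 (i) permits $M=C(1+\log\kappa)$ for all $n$.

In case (ii), put $n_0:=3+\lceil1/\epsilon\rceil$. Since $k,\ell\le\chi$, Lemma 2.3 (ii) provides $M=C(k+\ell)\log(\chi+1/\epsilon)$ with $d_s-d_\infty\le M^2/s^2$ for $3\le s\le n_0$. Thus (5.1) applies to $n\le n_0$. For $n>n_0$, inequality (2.4) and the monotonicity of $d_n$ give
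$$\|R^n-R^{n_0}\|_1\le2\sqrt2\,mM/n_0\le3mM\epsilon,$$
and likewise for the second problem. Since $m(k+\ell)\le2k\ell$, both statements are proved for odd $t$.

The even iterates are the transposes of the odd iterates of the input $A(1)^{\mathsf T}$, with the roles of $r$ and $c$ exchanged. We have $\operatorname{err}(A(1),A'(1))\le2\delta+\eta$. The first step preserves odds ratios. In case (ii), the positive entries of $A(1)$ and $A'(1)$ lie in $[\chi^{-3},1]$. The result for odd steps, applied in case (ii) with $\chi^3$ and $2\epsilon$, therefore covers even $t$. □

**Corollary 5.2** (Continuity of the accumulation points). *Let fitting problems $(A^p,c^p,r^p)$ converge to a fitting problem $(A,c,r)$ as $p\to\infty$. The totals of the marginals are arbitrary. Then the following two statements hold.*

*(i) If $A^p\approx A$ for all $p$, then $A^p(t)\to A(t)$ uniformly in $t$. In particular, the odd-step and even-step limits converge to those of $(A,c,r)$.*

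*(ii) If $(A,c,r)$ is a limit fitting problem with limit $B^*$, then the odd-step and even-step limits of $(A^p,c^p,r^p)$ both converge to $B^*$, whatever the zero patterns of the $A^p$.*

*Proof.* We may normalize all marginals. Statement (i) then follows from Theorem 5.1 (ii).

For (ii) we use [12, Theorem 3.5]: for large $p$, the triple $(A^p,c,r)$ is a limit fitting problem, and its limit $B^p$ tends to $B^*$. Let $R^{p,*}$ be the odd-step limit of $(A^p,c^p,r^p)$, with column sums $b^{p,*}$. For large $p$, the matrix $((B^*_{ij}r_i^p/r_i))$ is dominated by $A^p$ and has row sums $r^p$. Its column sums tend to $c$. Hence (2.3) gives $\mathrm I(b^{p,*}\,|\,c^p)\to0$, so $b^{p,*}\to c$.

Both $R^{p,*}$ and $B^p$ are limits of scalings of $A^p$. By Lemma 2.1 (ii), their difference tends to zero. The even-step limit is the column fit of $R^{p,*}$ and thus also tends to $B^*$. □

This answers the four questions in [12, Section 5]. By [12, Example 3.7], the accumulation points can be discontinuous when the hypotheses of (i) and (ii) both fail.

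For $\eta=0$, Theorem 5.1 (i) does not involve the size of the matrix, so it passes to general spaces. Let $(X,\mu)$ and $(Y,\nu)$ be probability spaces, and let $V$ be a bounded measurable function on $X\times Y$. We denote by $\pi_t(V,\mu,\nu)$ the IPF sequence that starts at $e^{-V}\mu\otimes\nu$ and alternately fits $\mu$ and $\nu$. The symbol $W_p$ denotes the Wasserstein distance of order $p$.

**Corollary 5.3** (General spaces).

*(i) If $|V|\le K$ and $|V'|\le K$, then*
$$\sup_{t\ge1}\|\pi_t(V,\mu,\nu)-\pi_t(V',\mu,\nu)\|_1\le C(1+K)\|V-V'\|_\infty .$$

*(ii) Let $X$ and $Y$ be compact metric spaces. Let $X\times Y$ have diameter $D$ in the sum metric, and let $V$ be $L$-Lipschitz. Then all Borel probability measures $\mu,\mu'$ on $X$ and $\nu,\nu'$ on $Y$ satisfy*
$$\sup_{t\ge1}W_1\big(\pi_t(V,\mu,\nu),\pi_t(V,\mu',\nu')\big)\le C(1+LD)^2\big(W_\infty(\mu,\mu')+W_\infty(\nu,\nu')\big).$$

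*Proof.* (i) Choose refining sequences of finite partitions of $X$ and $Y$ whose products generate a $\sigma$-field for which $V$ and $V'$ are measurable. Replace $V$ and $V'$ by their averages over the product cells, discarding null cells. The resulting procedures are matrix procedures with $\log\kappa\le4K$, $\delta\le\|V-V'\|_\infty$ and $\eta=0$. Theorem 5.1 (i) applies to them.

The averages converge almost everywhere by martingale convergence. For fixed $t$, the densities of the iterates are uniformly bounded away from zero and infinity. By induction on $t$ and dominated convergence, they converge almost everywhere and in $L^1$. The bound passes to the limit.

(ii) Adding a constant to $V$, we may assume $|V|\le LD$. Let $\bar\mu$ and $\bar\nu$ be optimal $W_\infty$-couplings of $\mu,\mu'$ and of $\nu,\nu'$, and let $w$ be the sum of the two distances. On the product of $(X\times X,\bar\mu)$ and $(Y\times Y,\bar\nu)$, the functions $V(x,y)$ and $V(x',y')$ differ by at most $Lw$ almost everywhere. By (i), their iterates differ by at most $C(1+LD)Lw$ in $L^1$.

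The projections to $(x,y)$ and to $(x',y')$ map these iterates to $\pi_t(V,\mu,\nu)$ and $\pi_t(V,\mu',\nu')$, respectively. The two projections are at distance at most $w$ almost everywhere. Hence the $W_1$-distance is at most $w+CD(1+LD)Lw$. □

*Remark 5.4.* In entropic optimal transport, $V$ is a fixed cost divided by the regularization parameter $\varepsilon$. The constant in (ii) is then of order $\varepsilon^{-2}$. Deligiannidis, De Bortoli and Doucet [5] obtain the constant $e^{17\|V\|_\infty}(1+15LD)$, with the weaker distance $W_1$ on the right-hand side.

No subexponential constant is possible with $W_p$ on the right-hand side, for any fixed $p<\infty$. To see this, let $X=Y=\{0,1\}$ and $V=L|x-y|$, and let $\nu=\nu'$ be uniform. Let $\mu$ and $\mu'$ give the point $1$ the masses $0$ and $e^{-L}$. Then $W_p(\mu,\mu')=e^{-L/p}$. The second iterate for $\mu$ is carried by $\{0\}\times Y$, whereas the second iterate for $\mu'$ gives the point $(1,1)$ mass at least $1/4$. ◇

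## 6 Sharpness of the bounds

**Example 6.1** (The logarithm in Theorem 5.1 (ii) is necessary). For $0<\sigma\le\alpha\le1$ let
$$A=\begin{pmatrix}1&\alpha&0&0\\0&1&0&0\\0&\alpha^{4/3}&1&\alpha\\0&0&0&1\end{pmatrix},\qquad r=\frac{(2,\,1,\,1+\sigma,\,2)}{6+\sigma},\qquad c=\frac{(2,\,1+\sigma,\,1,\,2)}{6+\sigma}.$$
These are limit fitting problems, since the marginals can be met using the diagonal and the entry $(3,2)$. For a suitable fixed $\alpha$, we find pairs of such problems with $\eta\to0$ whose IPF sequences are at distance at least $C^{-1}\eta\log(1/\eta)$.

Let $x_s,y_s,z_s$ be the entries $(1,2),(3,2),(3,4)$ of $R^s$, each divided by the diagonal entry of its row. Put $\xi_s:=y_s+x_s^2+z_s^2+\sigma^2$. If $\xi_s\le1$, then
$$\log(b^s/c)=(-x_s,\ 2x_s-\sigma,\ \sigma-z_s,\ z_s/2)+O(\xi_s).$$
Up to errors $O(\xi_s)$, the increments of $\log x_s$, $\log y_s$ and $\log z_s$ are therefore $\sigma-3x_s$, $2\sigma-2x_s-z_s$ and $\sigma-\frac32z_s$. Consequently,
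$$\frac1{x_{s+1}}=e^{-\sigma+O(\xi_s)}\Big(\frac1{x_s}+3\Big),\qquad\frac1{z_{s+1}}=e^{-\sigma+O(\xi_s)}\Big(\frac1{z_s}+\frac32\Big).$$
The quantity $y_s^3/(x_sz_s)^2$ starts at $1$ and is multiplied by $e^{2\sigma+O(\xi_s)}$ in each round.

Suppose that $\sum_{s<n}\xi_s\le1$. Solving the recursions gives, for $s\le n$,
$$x_s\asymp z_s\asymp\sigma+\frac1{s+1/\alpha},\qquad y_s\asymp\Big(\sigma+\frac1{s+1/\alpha}\Big)^{4/3}e^{2\sigma s/3}.\tag{6.1}$$
Let $n\le n(\sigma):=\lfloor\log(\alpha/\sigma)/(2\sigma)\rfloor$. Summing separately over $s\le1/\sigma$ and $s>1/\sigma$, we obtain $\sum_{s\le n}\xi_s\le C\alpha^{1/3}$. Fix $\alpha$ so small that this bound is at most $1$. By induction, (6.1) holds for all $s\le n(\sigma)$.

Now take $n=n(\sigma)$ and $\sigma':=\sigma-K/n$ with a constant $K>0$. For small $\sigma$ we have $\sigma/2\le\sigma'\le\sigma$ and $1/\sigma\le n\le n(\sigma')$. By (6.1), the entries $(3,2)$ of the two matrices $R^n$ are of the orders $\alpha^{1/3}\sigma$ and $e^{-2K/3}\alpha^{1/3}\sigma$, with constants independent of $K$. For a large fixed $K$, they differ by at least $\sigma/C$. Since $\eta\asymp\sigma-\sigma'\asymp\sigma/\log(1/\sigma)$, we have $\sigma\asymp\eta\log(1/\eta)$. ◇

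**Example 6.2** (Neither factor in front of $\eta$ in Theorem 5.1 (i) can be omitted). For large $n$ let
$$\beta:=2^{-n},\qquad A=\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix},\qquad r=\Big(\frac12,\frac12\Big),\qquad c=\frac{(1,\lambda)}{1+\lambda},$$
where $\lambda\ge1+2\beta$. Here $\kappa=4^n$. The rows of $R^s$ are proportional to $(1,\beta z_s)$ and $(\beta,z_s)$, with $z_0=1$ and $z_{s+1}=\lambda z_sb_1^s/b_2^s$. If $z_s\ge1$, then $(1+2\beta z_s)^{-1}\le b_1^s/b_2^s\le1$. By induction, $z_s\ge1$ and
$$\frac1{\lambda z_s}\le\frac1{z_{s+1}}\le\frac1\lambda\Big(\frac1{z_s}+2\beta\Big).$$
For $\lambda=2$ this gives $\beta z_n\ge1/3$, so $R_{12}^n\ge1/8$. For $\lambda=2e^{-2/n}$ it gives $\beta z_n\le1/7$, so $R^n_{12}\le1/16$. As $\eta\le2/n$, the Lipschitz constant is at least $n/32\asymp\log\kappa$.

For the size factor, let $A$ be the $k\times k$ matrix with $a_{11}=a_{kk}=k$, all other entries with $|i-j|\le1$ equal to $1$, and the remaining entries equal to $k^{-4}$. Then $\kappa\le k^{10}$. The probability matrix $X^\theta$ proportional to $((a_{ij}e^{\theta(i-j)}))$ is the IPF limit of $A$ for the marginals of $X^\theta$. At $\theta=0$, the normalizing constant has derivative zero by symmetry. Thus $\|\dot X\|_1\asymp1$, while the logarithmic derivatives of all marginals are $O(1/k)$. The Lipschitz constant is therefore at least $k/C$. ◇

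**Example 6.3** (The factor in front of $\delta$ is at least of order $\log\kappa/\log\log\kappa$). We build a chain of entries that passes an error forward and adds to it in every step.

Let $T$ be large and even, and put $B:=T^2$ and $q:=B^{-3}$. We name the rows and columns of a $(T+1)\times(T+1)$ matrix $z_0,\dots,z_T,p_0,\dots,p_T$. The line $z_s$ is a row for odd $s$ and a column for even $s$, and $p_s$ is of the other kind. Thus $z_s$ is fitted at the steps $t\equiv s \pmod 2$.

For $s\ge1$, the marginal of $p_s$ is $q$. The marginal of $z_s$ is $1/B$ for $1\le s<T$ and $1/2$ for $s=T$. The lines $z_0$ and $p_0$ receive the remaining mass.

There are two kinds of nonzero entries. The entries at $(z_s,p_s)$, $0\le s\le T$, have initial value $q$. The *links* $e_s$, $1\le s\le T$, are located at $(z_{s-1},z_s)$. Just before $z_s$ is fitted, with $s\ge1$, the entry at $(z_s,p_s)$ equals $q$.

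For $s\ge1$, define the *nominal multiplier* of $z_s$ as its marginal divided by $q$ at the steps $t<s$, and as $B$ at the step $t=s<T$. Let $\bar e_s(t)$, $0\le t\le s-1$, evolve by the nominal multipliers, with final values
$$\bar e_s(s-1)=Bq\quad(s<T),\qquad\bar e_T(T-1)=q .$$
This determines the initial values. We have $\bar e_s(0)\ge q^T$, $\bar e_s(s-2)\le q$, and $\bar e_s(t)\le q/B^2$ for $t\le s-3$.

For $\theta\in\{0,1\}$, let the input matrix have the links $e_s(0):=\bar e_s(0)\exp(\theta(-1)^s/T)$. Put $W_s(t):=\log(e_s(t)/\bar e_s(t))$ for $t<s$. Suppose that all these numbers are bounded by $2$ in absolute value before a step $t<T$. At this step, each fitted line $z_s$ with $s\ge t+2$ has the sum $q(1+O(B^{-2}))$. The line $z_t$ has the sum $Bq\,e^{W_t(t-1)}(1+O(1/B))$. Hence
$$W_s(t)=W_s(t-1)+O(B^{-2})\qquad(s\ge t+2),$$
$$W_{t+1}(t)=W_{t+1}(t-1)-W_t(t-1)+O(1/B).$$
It follows that $W_s(t)=\theta(-1)^s/T+O(T/B^2)$ for $s\ge t+2$, and
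$$W_{t+1}(t)=\theta(-1)^{t+1}(t+1)/T+O(t/B).$$
For large $T$, the assumed bound thus persists by induction. We obtain $W_T(T-1)=\theta+O(1/T)$ and
$$e_T(T)=\frac12\cdot\frac{e^\theta}{1+e^\theta}+O(1/T).$$
The two values differ by more than $0.11$ for large $T$, although $\delta=1/T$ and $\eta=0$.

Finally, replace the zeros of both input matrices by $q^{3T}$. All multipliers of the two sparse sequences are at most $1/q$. Each step therefore enlarges the $L^1$-distance between a sparse sequence and its positive version by at most the factor $2/q$. At step $T$ this distance is at most $(2/q)^T(T+1)^2q^{3T}$, which tends to zero. The positive matrices have $\log\kappa\le36T\log T$ and exhibit a Lipschitz constant of at least $T/10$. ◇

## 7 Conclusion and perspectives

For positive matrices, relative errors in the input matrix affect every IPF iterate by at most a constant multiple of $1+\log\kappa$ in $L^1$, independently of the size and of the normalized marginals. Errors in the marginals cost an additional factor $\min\{k,\ell\}$ (Theorem 5.1 (i)). For a fixed zero pattern, the whole sequence has the local modulus of continuity $\epsilon\log(1/\epsilon)$, even across the boundary between convergence and oscillation. This modulus cannot be improved in general (Theorem 5.1 (ii) and Example 6.1).

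Three questions remain. For errors in the matrix, the bounds leave a gap of order $\log\log\kappa$. For errors in the marginals, Example 6.2 treats the factors $\log\kappa$ and $\min\{k,\ell\}$ separately and does not show that their product is attained. Finally, the comparison of the two Markov chains rests on the chain rule for I-divergence, and we do not know whether alternating f-projections obey similar bounds for other f-divergences.
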